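\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Limits of Optimal Value Estimation in Regular Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular Tree Search splits a leaf of depth $c$ once it holds $f(c)$ samples, and estimates the optimal value by the largest leaf mean. Wang, Liang, Liu and Zhang prove consistency under conditions on the leaf depths, and leave open the design of a search strategy. We determine how accurate a strategy meeting these conditions can be. Suppose that $f$ grows regularly, at a rate between $c\log c$ and a polynomial, and that the noise is sub-Gaussian with variance bounded below. Then, for every objective admitted by the original analysis, the best error with budget $N$ has order exactly $f(\log N)^{-1/2}$. For the recommended threshold this is $(\log N\log\log N)^{-1/2}$. The lower bound holds even for a strategy that knows the objective and all future simulation outputs. For Gaussian noise we prove two further results. Dropping the depth conditions does not allow a polynomial rate in mean absolute error. However, if each sequential split replaces the inherited samples by new ones, the same threshold and output rule admit an error of order $(\log^2N/N)^{1/(d+2)}$ in dimension $d$.
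\end{abstract}

\section{Introduction}\label{sec:intro}

A simulation optimization algorithm usually returns both a solution and an estimate of the optimal value. When the estimate is the largest of many sample means, it tends to be too high. This is known as the winner's curse, or the optimizer's curse \citep{SW06}.

With finitely many alternatives, the curse can be removed by sampling: an alternative that looks too good is simulated until its sample mean comes down. \citet{ZLS24} estimate the maximum mean by an adaptive scheme of this kind. \citet{NTTZ18} and \citet{SRR19} determine the sign of the biases caused by adaptive sampling, stopping and selection.

On a continuous domain the set of alternatives grows with the budget. \citet{CG13} obtain rates for nonadaptive random search, and \citet{DH26} study minimax lower bounds. Many adaptive algorithms organize the alternatives by recursive partitioning \citep{SO00,BMSS11}. The Regular Tree Search of \citet{WLLZ25} learns its partition with the honest regression trees of \citet{WA18}. A leaf of depth $c$ is split when it holds $f(c)$ samples, its children inherit those samples, and the largest leaf mean is reported. A \emph{tree search strategy} decides which leaf to sample next. \citet{WLLZ25} prove consistency for strategies that keep the leaf depths in a suitable range, and ask for a strategy that provably does so. We know of no published rate for their estimate.

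Existing negative results concern particular components. \citet{CM07} and \citet{OM24} construct trees on which the UCT strategy and its variants are extremely slow, which leaves room for a better strategy. \citet{CKT22} show that regression trees can have slow pointwise rates because of very unbalanced cuts, which Regular Tree Search forbids.

We identify an obstruction that no strategy avoids. Sampling a leaf that looks too good may cause it to split, and its children may look too good in turn. We prove that this branching process is supercritical near the optimum. Under the original assumptions, with noise variance bounded below and a regular threshold between $c\log c$ and a polynomial, we obtain the following.
\begin{enumerate}
\item Every strategy that meets the depth conditions overestimates the optimal value by at least a constant times $f(\log N)^{-1/2}$, with probability tending to one, on every objective (Corollary~\ref{cor:admissible}). An explicit strategy meets the conditions and attains this order (Theorem~\ref{thm:upper}).
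\item With Gaussian noise and no depth conditions, the mean absolute error of every strategy on every objective is at least an inverse power of $\log N$ (Theorem~\ref{thm:any}).
\item With Gaussian noise, replacing the inherited samples by new ones at each sequential split makes a polynomial rate attainable (Theorem~\ref{thm:forget}).
\end{enumerate}

Several ideas in the proofs come from elsewhere. Drawing all observations in advance and applying Wald's identity is standard for bandits \citep[see][]{SRR19}. Isolating the steps that every strategy must take is modeled on the least action principle for sandpiles \citep{FLP10}. Branching walks with an absorbing barrier go back at least to \citet{K78}, and \citet{P09} uses them to bound the cost of tree search. Our process differs from these in that the children divide their parent's observations, so the noise sum of a leaf is not a Markov state. The main step, Lemma~\ref{lem:growth}, derives exponential growth from the conservation of that sum at splits.

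Sections~\ref{sec:problem} and~\ref{sec:rts} describe the problem and the algorithm. Section~\ref{sec:lower} states the lower bounds, Section~\ref{sec:upper} the upper bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\cX=[0,1]^d$. A simulation at $x\in\cX$ returns $\mu(x)+\xi(x)$, where $\mu$ is measurable and the noise $\xi(x)$ has mean zero and is drawn afresh each time. We wish to estimate $\mu^*=\max_x\mu(x)$. The first three assumptions are those of \citet{WLLZ25}, in units that make the variance proxy equal to one.

\begin{assumption}\label{as:noise}
$\E e^{s\xi(x)}\le e^{s^2/2}$ for all real $s$ and all $x\in\cX$.
\end{assumption}
\begin{assumption}\label{as:lip}
The maximizer $x^*$ is unique, and $\mu^*-\mu(x)\le C\|x-x^*\|$ on $\cX$ for some $C>0$.
\end{assumption}
\begin{assumption}\label{as:sep}
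$\sup\{\mu(x):\|x-x^*\|\ge r\}<\mu^*$ for every $r>0$.
\end{assumption}

Without noise a sample mean cannot exceed $\mu^*$, so the lower bounds need one more assumption.

\begin{assumption}\label{as:var}
$\operatorname{Var}\xi(x)\ge\sigma^2>0$ for all $x\in\cX$.
\end{assumption}

\emph{Gaussian noise} means $\xi(x)\sim N(0,1)$ for all $x$, as in the experiments of \citet{WLLZ25}. We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''.

\section{Regular Tree Search}\label{sec:rts}

The nodes of the tree are axis-parallel boxes, and the root is $\cX$. Observations are of two kinds: $\cI$-samples determine the leaf means, and $\cJ$-samples guide the cuts. Algorithm~\ref{alg:rts} recalls the procedure.

\begin{algorithm}[ht]
\caption{Regular Tree Search with budget $N$ and initial budget $2\le N_0<N$}\label{alg:rts}
\begin{enumerate}
\item \emph{Stage 1.} Simulate at $N_0$ uniform points. Use $n_0=\lfloor N_0/2\rfloor$ of them as $\cI$-samples and the rest as $\cJ$-samples. Recursively split every node of depth $c$ that holds at least $f(c)$ $\cI$-samples.
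\item \emph{Stage 2.} Until the budget is spent, let the strategy select a leaf, and draw one $\cI$-sample uniformly in it. Whenever a leaf of depth $c$ holds $f(c)$ $\cI$-samples, add uniform $\cJ$-samples until it holds at least $f(c)$ of those too, and split it.
\item Report $M_N$, the largest mean of the $\cI$-responses in a nonempty leaf.
\end{enumerate}
\end{algorithm}

We use only three properties of the splitting rule, with fixed $\kappa\in(0,1]$ and $\alpha\in(0,1/2]$.
\begin{itemize}
\item \emph{Honesty.} The cut depends only on the node, its $\cJ$-samples, the locations of its $\cI$-samples, and auxiliary randomness.
\item \emph{Random split.} With probability $\kappa$, independently of everything else, the direction is drawn uniformly.
\item \emph{Spatial balance.} Each child keeps at least a fraction $\alpha$ of the side that is cut.
\end{itemize}
The least squares rule of \citet{WLLZ25} has these properties. It also requires each child to receive $\beta f(c)$ $\cI$-samples, where $0<\beta<1/2$. This can conflict with spatial balance, a case the original algorithm leaves unspecified. We then keep spatial balance. Almost surely, conflicts occur at only finitely many nodes (see the remark after Lemma~\ref{lem:design}).

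Throughout, the threshold satisfies the first of the following assumptions. The second is imposed where stated. For real $t$ we write $f(t)=f(\lceil t\rceil)$.

\begin{assumption}\label{as:f}
$f$ is nondecreasing with values in $\{2,3,\dots\}$, $f(c)/c\to\infty$, and $f(c+1)/f(c)\to1$.
\end{assumption}
\begin{assumption}\label{as:poly}
$c\log c=O(f(c))$ and $f(2c)=O(f(c))$.
\end{assumption}

Both hold for the recommended threshold $\lceil\max(c\log c,15)\rceil$, and for $\lceil c^p\rceil+2$ with $p>1$. Assumption~\ref{as:f} implies $\log f(c)=o(c)$.

\begin{definition}
A strategy, together with a choice of $N_0=N_0(N)$, is \textbf{admissible} if w.h.p.\ all final leaves have depths in $[h^-(N),h^+(N)]$, for deterministic sequences with $h^-(N)\to\infty$ and $h^+(N)/f(h^-(N))\to0$.
\end{definition}

These are the conditions of Theorems 5.2 and 5.3 of \citet{WLLZ25}, except that we require the depth bounds only w.h.p. Their Theorem 5.3 states that $M_N\to\mu^*$ in probability.

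\section{Lower Bounds}\label{sec:lower}

In Appendix~\ref{app:table} we draw in advance every observation that the algorithm could request. The results of this section allow the strategy to see all these observations, and to know $\mu$.

Theorem~\ref{thm:lower} shows that a mild lower bound on the leaf depths forces overestimation.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:noise}, \ref{as:lip}, \ref{as:var} and~\ref{as:f} hold. There are $\theta,K>0$, depending only on $\alpha$ and $\sigma$, with the following property. Put
\begin{equation}\label{eq:eps}
\epsilon_N=\frac{\theta}{\sqrt{f(K\log N)}}.
\end{equation}
Take any $N_0$ and any strategy for which w.h.p.\ all final leaves have depth at least $h^-(N)$, where $h^-(N)/\log(1/\epsilon_N)\to\infty$. Then $M_N>\mu^*+\epsilon_N$ w.h.p.
\end{theorem}

For polynomially bounded $f$, the hypothesis asks only that $h^-(N)$ grow faster than $\log\log N$. Admissibility implies this.

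\begin{corollary}\label{cor:admissible}
If Assumption~\ref{as:poly} also holds, there is $\theta'=\theta'(\alpha,\sigma,f)>0$ such that every admissible strategy has $M_N>\mu^*+\theta'/\sqrt{f(\log N)}$ w.h.p.
\end{corollary}

With the recommended threshold, accuracy $\epsilon$ therefore needs a budget exponential in $\epsilon^{-2}/\log(1/\epsilon)$, even for a concave quadratic in one variable.

The mechanism is as follows. To finish below a target level, a strategy must sample each leaf above that level until its mean falls or it splits. The total noise collected in this way is a martingale, so it stays small. A split conserves this total, but a fixed fraction of splits produce a child well below the target. The deficit in those children must be balanced by a surplus in leaves that are still too high. Hence the number of such leaves stays proportional to all the work done so far. This continues until the depth $c$ is so large that $f(c)^{-1/2}$ is comparable to the permitted error.

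Theorem~\ref{thm:any} makes no assumption on the depths. In particular it covers UCT.

\begin{theorem}\label{thm:any}
Let the noise be Gaussian, let Assumption~\ref{as:f} hold, and define $\epsilon_N$ by \eqref{eq:eps}.
\begin{enumerate}
\item[(i)] For every $\mu$ satisfying Assumption~\ref{as:lip} there is $A<\infty$ such that, for all large $N$, every $N_0$ and every strategy,
\[
\P(M_N>\mu^*+\epsilon_N)\ge\epsilon_N^{A}.
\]
\item[(ii)] There is $p_0>0$ such that, for all large $N$, every $N_0$ and every strategy, $\P(M_N>\mu^*+\epsilon_N)\ge p_0$ on the objective $\mu(x)=-\epsilon_N\|x\|/\sqrt d$.
\end{enumerate}
\end{theorem}

By part (i), $\E|M_N-\mu^*|\ge\epsilon_N^{A+1}=N^{-o(1)}$. Under Assumption~\ref{as:poly} this is at least an inverse power of $\log N$. The objective in part (ii) satisfies Assumptions~\ref{as:lip} and~\ref{as:sep} with $C=1$. So inadmissible strategies cannot beat the order $\epsilon_N$ in the worst case.

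\section{Convergence Analysis}\label{sec:upper}

We now show that the order in Corollary~\ref{cor:admissible} is attained. Write $F_N=f(\log N)$. Algorithm~\ref{alg:leader} resamples the leading leaf until it agrees with a pilot estimate. Since Algorithm~\ref{alg:rts} must exhaust its budget, the remainder is spent far from the optimum.

\begin{algorithm}[ht]
\caption{A tree search strategy with parameter $\lambda\ge0$}\label{alg:leader}
\begin{enumerate}
\item Divide $\cX$ into $g^d$ equal cubes, where $g=\lceil(n_0/\log N)^{1/(d+2)}\rceil$. Let $\hat\mu$ be the largest cube average of the Stage 1 $\cI$-responses. Let $z$ be a vertex of $\cX$ farthest from the center of the best cube, and let $v_z$ be the Stage 1 leaf containing $z$.
\item While the largest leaf mean exceeds $\hat\mu+2\lambda/\sqrt{F_N}$, select a leaf that attains it.
\item From then on, select a shallowest leaf inside $v_z$.
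\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:noise}--\ref{as:sep}, \ref{as:f} and~\ref{as:poly} hold, and take $N_0=\lceil\sqrt N\rceil$. There is $\lambda_0=\lambda_0(d,\alpha,f)$ such that, for each fixed $\lambda\ge\lambda_0$, Algorithm~\ref{alg:leader} is admissible and w.h.p.
\[
|M_N-\mu^*|\le\frac{3\lambda}{\sqrt{f(\log N)}}.
\]
\end{theorem}

One might attribute the slow rate to small leaves, or to taking a maximum over many of them. The next result shows that these features alone do not force it. Define the \emph{forgetful} version of Algorithm~\ref{alg:rts} by one change. When a node of depth $c$ is split in Stage 2, its $\cI$-samples are deleted, and each child receives $\lceil\beta f(c)\rceil$ new uniform $\cI$-samples, charged to the budget.

\begin{theorem}\label{thm:forget}
Let the noise be Gaussian, and let Assumptions~\ref{as:lip}, \ref{as:sep}, \ref{as:f} and~\ref{as:poly} hold. In the forgetful version with $N_0=\lceil N/\log N\rceil$, Algorithm~\ref{alg:leader} with $\lambda=0$ is admissible, and w.h.p.
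\[
|M_N-\mu^*|=O\big((\log^2N/N)^{1/(d+2)}\big).
\]
\end{theorem}

The accuracy here comes from the pilot estimate. Forgetting makes the branching process subcritical, so a strategy can bring the largest leaf mean down to the pilot. With inherited samples, an admissible strategy cannot do this even when it is told $\mu^*$.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:noise}--\ref{as:var}, \ref{as:f} and~\ref{as:poly}, the best error of the largest leaf mean over admissible strategies has order $f(\log N)^{-1/2}$. A better estimate requires a change to the algorithm itself. The simplest is to report a pooled average such as $\hat\mu$, which converges polynomially when $N_0\ge\sqrt N$ (Lemma~\ref{lem:stage1}).

The results are asymptotic, and the constants in the upper and lower bounds are far apart. They concern the estimated value, not the location of the selected leaf. Exponentially growing thresholds are not covered.

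\appendix
\section{Proofs of Theorems and Lemmas}

\subsection{A Construction Common to All Strategies}\label{app:table}

Let $\Pi$ be a unit-rate Poisson process on $\cX\times(0,\infty)$, and call the second coordinate time. Write $\Pi(B,t)$ for the number of points in $B\times(0,t]$, and $|B|$ for the volume of $B$. Give each point $(x,t)$ an independent \emph{mark} distributed as $\xi(x)$.

Stage 1 uses the $n_0$ earliest points as its $\cI$-samples. Each leaf $v$ has a clock $t_v$, initially the time of the $n_0$-th point, and holds the points in $v\times(0,t_v]$. Selecting $v$ advances its clock to the next point in $v$. Children take over their parent's clock. By the strong Markov property, the unread parts of $\Pi$ over the current leaves are always independent Poisson processes. Each new sample is thus uniform in its leaf and has fresh noise, as Algorithm~\ref{alg:rts} requires.

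Give every address in the infinite binary tree its own supply of randomness for its additional $\cJ$-samples and its cut. Splitting every node then defines an infinite tree that does not depend on the strategy. A run \emph{creates} a finite part of it. The \emph{design} consists of all the randomness above except the marks. By honesty, the infinite tree is a function of the design. Given the design, the marks are independent.

For a node $v$, let $c_v$ be its depth and $b_v$ the number of $\cI$-samples it holds at birth. Let $S_v(j)$ be the sum of the marks of the $j$ earliest points in $v$. Call $v$ \emph{open} if $b_v<f(c_v)$. Other nodes are split as soon as they are created. The \emph{fresh} points of an open node are those of ranks $b_v+1,\dots,f(c_v)$. Divide them into an earlier and a later half, with sizes differing by at most one. Put $a=\alpha^2/8$, and call an open node $v$ \emph{mixed} if each half has at least $af(c_v)$ points in each child of $v$.

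\begin{lemma}\label{lem:counts}
For each $\eta\in(0,1/3)$ there is an almost surely finite $R$ such that, for all boxes $B$ and all $t>0$,
\[
\big|\Pi(B,t)-t|B|\big|\le\eta t|B|+R\log(t+2).
\]
\end{lemma}
\begin{proof}
By Chernoff's bound, a Poisson variable with mean $\nu$ differs from $\nu$ by more than $\eta\nu+x$ with probability at most $2e^{-\eta x}$. For each integer $n\ge1$, apply this with $x=(2d+2)\eta^{-1}\log(n+1)$ to the sets $B\times(0,n-1]$ and $B\times(0,n]$, where $B$ has corners in $n^{-1}\mathbb Z^d$. There are at most $2(n+1)^{2d}$ such sets, so by Borel--Cantelli only finitely many bounds fail. For $n-1<t\le n$, any set $B\times(0,t]$ lies between two of these sets whose measures differ from $t|B|$ by at most $2d+1$.
\end{proof}

From now on, $R$ is the least such constant for $\eta=\alpha^2/192$.

\begin{lemma}\label{lem:design}
There is a finite $k_0$, a nondecreasing function of $R$ that does not depend on $N$ or $N_0$, such that every node $v$ of depth $c\ge k_0$ has the following properties.
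\begin{enumerate}
\item[(i)] $b_v\ge af(c)$, and the $f(c)$-th point in $v$ arrives by time $2f(c)/|v|$.
\item[(ii)] If $v$ is open, both its children are open and mixed.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T=2f(c)/|v|$. Since $|v|\ge\alpha^c$, we have $\log(T+2)=O(c)=o(f(c))$. For large $c$, Lemma~\ref{lem:counts} therefore gives $|\Pi(B,t)-t|B||\le3\eta f(c)$ for all boxes $B\subseteq v$ and $t\le T$. In particular $\Pi(v,T)\ge f(c)$. Apply the bound to both $B$ and $v$ at the arrival times of the $i$-th and $j$-th points in $v$, where $0\le i<j\le f(c)$. This gives
\begin{equation}\label{eq:equi}
\#\{\text{points of ranks }i+1,\dots,j\text{ in }v\text{ that lie in }B\}\ge(j-i)\frac{|B|}{|v|}-12\eta f(c).
\end{equation}
Here $12\eta=\alpha^2/16$. So each child receives at least $\frac34\alpha f(c)\ge af(c+1)$ of the first $f(c)$ points, which proves (i).

If $v$ is open, it is split with exactly $f(c)$ points. Each child $w$ then has $b_w\le(1-\frac34\alpha)f(c)$. Thus $w$ is open, and each half of its fresh points has size at least $\frac14\alpha f(c+1)$. Applying \eqref{eq:equi} to $w$ shows that it is mixed.
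\end{proof}

With a smaller $\eta$, \eqref{eq:equi} also shows that at all large depths every midpoint cut gives each child $\beta f(c)$ points. This justifies the claim about conflicts in Section~\ref{sec:rts}.

Let $u_c(x)$ be the node of depth $c$ containing $x$, and put $\rho=(1-\alpha)^{\kappa/(2d)}$. Given $\Pi$, each step on the path to $x$ cuts each direction with conditional probability at least $\kappa/d$. Chernoff's bound, as in Lemma 3.4 of \citet{WLLZ25}, gives
\begin{equation}\label{eq:diam}
\P\big(\diam u_c(x)>\sqrt d\,\rho^c\mid\Pi\big)\le d\,e^{-\kappa c/(8d)}
\end{equation}
for every $x$ that is fixed or determined by $\Pi$.

We use three standard facts, conditionally on the design. Let $W$ be a sum of at most $F$ marks, and let $r>0$.
\begin{enumerate}
\item[(F1)] Some partial sum of $W$ is at most $-r\sqrt F$ with probability at most $e^{-r^2/2}$. The same holds for $-W$.
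\item[(F2)] Under Assumption~\ref{as:var}, suppose that $W$ has at least $aF$ terms and that $F$ is large in terms of $r,\alpha,\sigma$. By the Berry--Esseen theorem, each of the events $W\ge r\sqrt F$ and $W\le-r\sqrt F$ has probability at least $p(r):=\frac12\Phi(-r/(\sigma\sqrt a))$, where $\Phi$ is the standard normal distribution function.
\item[(F3)] Events that are increasing in each of finitely many independent real variables are positively correlated \citep{H60}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first prove two lemmas, in which the design is fixed. Given a level $y>0$, say that an open node $v$ \emph{persists} if
\[
S_v(j)>yj\qquad\text{for all }b_v\le j<f(c_v).
\]
Put $\zeta_v=S_v(b_v)/\sqrt{f(c_v)}$, and call $v$ \emph{low} if $\zeta_v\le-1$. A low node does not persist.

\begin{lemma}\label{lem:split}
There is $\gamma=\gamma(\alpha,\sigma)\in(0,1)$ such that the following holds when $c_v$ is large in terms of $\alpha,\sigma,f$. Let $v$ be open and mixed with $y\sqrt{f(c_v)}\le1$, and let $w$ be a child of $v$. Let $\P'$ denote probability given the marks that $v$ holds at birth. Then
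\[
\P'(v\text{ persists},\ \zeta_w\le-1)\ge\gamma\Big[\P'(v\text{ persists},\ \zeta_w\le8)-\frac1{64}\Big].
\]
\end{lemma}
\begin{proof}
Let $F=f(c_v)$, so that $F\le f(c_w)\le4F$. Let $P$ be the probability on the right. We may assume $P>1/64$. Write $S_w(b_w)=W_0+W_1+W_2$, where the terms come from the birth points of $v$, its earlier half and its later half. Let $W_1'$ be the sum of the marks in the earlier half that fall in the other child.

If $W_0>20\sqrt F$, then $\zeta_w\le8$ forces $W_1+W_2<-4\sqrt F$, and (F1) gives $P\le e^{-8}$. Hence $W_0\le20\sqrt F$. Choose $r$ with $e^{-r^2/2}\le p(26)/2$, and define three events.
\begin{itemize}
\item $E_1$: $|W_1|\le4\sqrt F$, and $S_v(j)>yj$ from $j=b_v$ to the end of the earlier half.
\item $E_2$: $W_1'\ge(r+6)\sqrt F$.
\item $E_3$: $W_2\le-26\sqrt F$, and all partial sums of the marks in the later half exceed $-r\sqrt F$.
\end{itemize}
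By (F1), $\P'(E_1)\ge P-2e^{-8}\ge P-1/64$. Given the marks that make up $W_1$, both $E_1$ and $E_2$ are increasing in the other marks. So (F2) and (F3) give $\P'(E_1\cap E_2)\ge p(r+6)\P'(E_1)$. The event $E_3$ is independent of $E_1\cap E_2$, and has probability at least $p(26)/2$ by (F1) and (F2).

Suppose all three events occur. Since $S_v(b_v)>0$, the sum $S_v$ exceeds $(r+2)\sqrt F$ at the end of the earlier half. It then stays above $2\sqrt F>yF$, so $v$ persists. Also $S_w(b_w)\le(20+4-26)\sqrt F\le-\sqrt{f(c_w)}$. Take $\gamma=p(r+6)p(26)/2$.
\end{proof}

Let $V$ be a set of open nodes of a common depth at least $k_0$. By Lemma~\ref{lem:design}, all their proper descendants are open and mixed. The \emph{forced forest} $\cT(V)$ is the smallest set of nodes that contains $V$ and both children of each of its persisting members.

\begin{lemma}\label{lem:growth}
There are $\theta_0,\delta\in(0,1/2)$ and a decreasing function $\pi(m)\to0$, depending only on $\alpha,\sigma$, and a constant $k_1=k_1(\alpha,\sigma,f)$, with the following property. Let $V$ consist of $m$ open nodes of depth $k\ge\max(k_0,k_1)$. Let $H>k$ and $y=\theta_0/\sqrt{f(H)}$. With probability at least $1-\pi(m)$, the forest $\cT(V)$ has at least $\delta(1+\delta)^{H-k-1}$ nodes of depth $H$.
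\end{lemma}
\begin{proof}
Put $q=\min(p(1),\gamma)/16$, and define $\theta_0$ and $\delta$ by $\theta_0=\sqrt{8\delta}=q/16$. Choose an integer $s$ with $(1+\delta)^{-s}\le q/4$. Choose $k_1$ so that, for $c\ge k_1$, we have $f(c+s)\le4f(c)$, Lemma~\ref{lem:split} applies, and (F2) applies with $r=1$ and $F=f(c)$.

\medskip\noindent\textbf{The exploration.}
Visit the nodes $v_1,v_2,\dots$ of $\cT(V)$ of depth less than $H$ in breadth-first order. At $v_i$, first reveal its birth marks if $v_i\in V$. Then reveal its fresh marks one at a time, as long as the current size $j$ satisfies $j<f(c_{v_i})$ and $S_{v_i}(j)>yj$. If this stops at some $j<f(c_{v_i})$, say that $v_i$ \emph{dies} holding $S_{v_i}(j)\le yj$. Otherwise $v_i$ persists. No fresh mark of $v_i$ is revealed before step $i$.

Let $D_i$ be the sum of the marks revealed at step $i$. For $v_i\notin V$, let $X_i$ and $X_i'$ count its children in $\cT(V)$ with $\zeta\le8$ and $\zeta\le-1$, respectively. Set $X_i=X_i'=0$ for $v_i\in V$. Set all three variables to zero after the exploration ends.

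\medskip\noindent\textbf{Four events.}
\begin{enumerate}
\item[(a)] \emph{At least $p(1)m/2$ nodes of $V$ are low.} The nodes are disjoint, and each is low with probability at least $p(1)$. By Hoeffding's inequality, (a) fails with probability at most $e^{-p(1)^2m/2}$.

\item[(b)] \emph{For every $n\ge m$, every $n$-node forest with root set $V$ in which each node has zero or two children, and every set $B$ of its leaves, $\sum_{w\in B}\zeta_w\le2\sqrt{n|B|}$.} A forest is determined by its breadth-first list of leaves and non-leaves, so there are at most $4^n$ choices of the forest and $B$. For each choice the $\zeta_w$ are independent with variance proxy at most one. The failure probability for a given $n$ is at most $(4e^{-2})^n$.

\item[(c)] \emph{For every $n\ge m$, $\sum_{i\le n}(X_i'-\gamma X_i)\ge-\gamma n/16$.} Each term lies in $[-2,2]$ and has conditional mean at least $-\gamma/32$, by Lemma~\ref{lem:split}. By the Azuma--Hoeffding inequality, the failure probability for a given $n$ is at most $e^{-\gamma^2n/8192}$.

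\item[(d)] \emph{For every $n\ge m$ and $k<h\le k+n$, $\sum_{i\le n}D_i\mathbf 1\{c_{v_i}<h\}\ge-\theta_0n\sqrt{f(h)}$.} Each term is a stopped sum of at most $f(h)$ unrevealed marks. By optional stopping of the exponential supermartingale, it is conditionally sub-Gaussian with variance proxy $f(h)$. The failure probability for a given $n$ is at most $ne^{-\theta_0^2n/2}$.
\end{enumerate}
Let $\pi(m)$ be the sum of all these bounds. It decreases to zero. Assume from now on that (a)--(d) hold.

Let $Z_h$ and $n_h$ count the nodes of $\cT(V)$ of depth equal to $h$ and less than $h$, respectively. We claim that
\begin{equation}\label{eq:expand}
Z_h\ge\delta n_h\qquad(k<h\le H).
\end{equation}
Since $n_{h+1}=n_h+Z_h$ and $n_{k+1}=m\ge1$, this proves the lemma. Suppose that \eqref{eq:expand} first fails at $h$, and write $n=n_h$ and $Z=Z_h<\delta n$. All earlier generations are nonempty, so $h\le k+n$. Let $G$ be $\cT(V)$ cut off at depth $h$. It has $n+Z\le2n$ nodes and $(n+Z+m)/2\ge n/2$ leaves.

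\medskip\noindent\textbf{Many nodes are low.}
We show that $G$ has at least $qn$ low nodes. If $m\ge n/8$, this follows from (a). Suppose $m<n/8$. At most $2m$ leaves of $G$ have depth at most $k+1$, so at least $n/4$ leaves have a parent outside $V$. If $B$ is the set of leaves with $\zeta>8$, then (b) gives $8|B|\le2\sqrt{2n|B|}$, so $|B|\le n/8$. Hence $\sum_{i\le n}X_i\ge n/8$, and (c) gives $\sum_{i\le n}X_i'\ge\gamma n/16\ge qn$.

At most $Z\le qn/4$ low nodes have depth $h$. By the minimality of $h$, at most $(1+\delta)^{-s}n\le qn/4$ nodes have depth less than $h-s$. Thus at least $qn/2$ low nodes have depths in $[h-s,h)$. Each of them dies at birth, holding at most $-\frac12\sqrt{f(h)}$.

\medskip\noindent\textbf{Conservation.}
Every mark revealed in the first $n$ steps belongs to exactly one leaf of $G$: either a node at its death, or a node of depth $h$ at its birth. At most $n$ nodes have died, each holding at most $yf(h)\le\theta_0\sqrt{f(h)}$. By (b), the nodes of depth $h$ together hold at most $2\sqrt{2nZf(h)}$. Combining these bounds with the contribution of the low nodes and with (d),
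\[
-\frac q{16}=-\theta_0\le\frac{1}{n\sqrt{f(h)}}\sum_{i\le n}D_i\le\theta_0-\frac q4+\sqrt{8\delta}=-\frac q8.
\]
This contradiction proves \eqref{eq:expand}.
\end{proof}

Set $\theta=\theta_0/2$, $K=5+2/\log(1+\delta)$ and $H=\lceil K\log N\rceil$, so that $y=2\epsilon_N$. Say that $V$ \emph{explodes} if $\cT(V)$ has more than $N$ nodes of depth $H$. This event is increasing in the marks. For large $N$ and $k\le3\log_2N$, Lemma~\ref{lem:growth} shows that it has probability at least $1-\pi(m)$. We record two deterministic observations.

\begin{enumerate}
\item[(O1)] \emph{If a run creates $V$, if $\mu\ge\mu^*-\epsilon_N$ on the nodes of $V$, and if $V$ explodes, then $M_N>\mu^*+\epsilon_N$.} A persisting node of $\cT(V)$ has mean above $\mu^*+\epsilon_N$ at every size at which it can be a leaf. If $M_N\le\mu^*+\epsilon_N$, every such node that is created must therefore be split, so all of $\cT(V)$ is created. Its nodes of depth $H$ are disjoint and each holds an $\cI$-sample. This exceeds the budget.

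\item[(O2)] \emph{Let $u^\circ$ be the first open node, in breadth-first order, in the subtree rooted at $u$. A run that creates $u$ also creates $u^\circ$. For large $N$ and $c_u\le\log_2N$, the node $u^\circ$ is at most $\log_2N$ levels below $u$.} Indeed, the nodes of the subtree shallower than $u^\circ$ are split without new $\cI$-samples, and each holds at least two. If $u^\circ$ is $j\ge1$ levels below $u$, then $2^j\le b_u\le\max(n_0,f(c_u))\le N$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor\frac12\min(h^-(N),\log_2N)\rfloor$. The hypothesis and Assumption~\ref{as:f} give $\ell/\log(1/\epsilon_N)\to\infty$ and $\ell/\log\log N\to\infty$. W.h.p.\ $\ell\ge\max(k_0,k_1)$, and by \eqref{eq:diam}, $\mu\ge\mu^*-\epsilon_N$ on $u_\ell(x^*)$.

Consider the nodes $u^\circ$, where $u$ ranges over the $2^\ell$ descendants of $u_\ell(x^*)$ of depth $2\ell$. By (O2), some $m\ge2^\ell/(1+\log_2N)$ of them have a common depth $k\le2\log_2N$. Choose such a set $V$ as a function of the design. Since $m\to\infty$, it explodes w.h.p. Since $2\ell\le h^-(N)$, the run creates it w.h.p. Now apply (O1).
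\end{proof}

\subsection{Proof of Corollary~\ref{cor:admissible}}
\begin{proof}
A tree of depth at most $h^+$ has used at most $2^{h^+}f(h^+)$ $\cI$-samples, and at most that many $\cJ$-samples in Stage 2. Stage 1 uses at most $n_0+1$ $\cJ$-samples. Hence $N\le4\cdot2^{h^+}f(h^+)$, and $h^+\ge\log N$ for large $N$. Admissibility then gives $f(h^-)\ge\log N$. By Assumption~\ref{as:poly}, $f$ is polynomially bounded. So $h^-$ is at least a positive power of $\log N$, whereas $\log(1/\epsilon_N)=O(\log\log N)$. Theorem~\ref{thm:lower} applies, and $f(K\log N)=O(f(\log N))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}
\begin{proof}
Let $U$ be the location of the earliest point of $\Pi$, and write $u_c=u_c(U)$. Each $u_c$ is born holding this point, so it is never an empty leaf. The location $U$ is uniform and independent of the arrival times and the other locations. Changing it alters each count by at most one, and hence $R$ by at most two. By this and \eqref{eq:diam}, there is a constant $k_2\ge k_1$ such that, given any value of $U$, the event
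\[
E=\{k_0\le k_2,\ \ \diam u_c\le\sqrt d\,\rho^c\text{ for all }c\ge k_2\}
\]
has probability at least $1/2$. Enlarge $k_2$ so that, for $c\ge k_2$, we have $C\sqrt d\,\rho^c\le1/(2\sqrt{f(c)})$ and (F2) applies with $r=3$ and $F=f(c)$. Fix $j$ with $\pi(2^j)\le1/2$.

\medskip\noindent\textbf{Part (i).}
Let $\ell$ be the least integer with $\ell\ge k_2$ and $C\sqrt d\,\rho^\ell\le\epsilon_N/2$. Then $\ell=O(\log(1/\epsilon_N))=o(\log N)$. The event $E\cap\{C\|U-x^*\|\le\epsilon_N/2\}$ has probability at least a constant times $\epsilon_N^d$. Fix a design in it. Then $\mu\ge\mu^*-\epsilon_N$ on $u_\ell$.

Let $V$ be the set of $2^j$ nodes lying $j$ levels below $u_\ell^\circ$. They have depth at most $3\log_2N$, and at most $\ell+2^j$ open proper ancestors in total. Call such an ancestor $v$, of depth $c$, \emph{high} if its mean exceeds $\mu^*+\epsilon_N$ at all sizes from $b_v$ to $f(c)-1$.

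If $c<k_2$, then $v$ is high whenever its first $f(c)$ marks all exceed $C\sqrt d+1$. For Gaussian noise this has probability bounded below. If $c\ge k_2$, then on $v$
\[
\mu^*+\epsilon_N-\mu\le2\epsilon_N+\frac1{2\sqrt{f(c)}}\le\frac1{\sqrt{f(c)}}.
\]
So $v$ is high if $S_v$ stays above $\sqrt{f(c)}$ at those sizes. By (F2) for the birth marks and (F1) for the fresh marks, this has probability at least $p(3)(1-e^{-2})$.

Thus each of these ancestors is high with probability at least some constant $p_1>0$. By (F3), with probability at least $\frac12p_1^{\ell+2^j}$ they are all high and $V$ explodes. On this event, either a high ancestor is a final leaf, or $V$ is created and (O1) applies. In both cases $M_N>\mu^*+\epsilon_N$. The overall probability is at least a constant times $\epsilon_N^dp_1^\ell$, which exceeds $\epsilon_N^A$ for a suitable $A$.

\medskip\noindent\textbf{Part (ii).}
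Here $C=1$ and $\mu\ge\mu^*-\epsilon_N$ on all of $\cX$. Repeat the argument on $E$, with $\ell=k_2$ and no restriction on $U$. The resulting bound $\frac14p_1^{k_2+2^j}$ does not depend on $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Assumption~\ref{as:poly}, $f(c)\asymp F_N$ whenever $c\asymp\log N$, and $F_N$ is at most a power of $\log N$. Call a Stage 1 leaf \emph{near} if it is contained in the ball of radius $1/F_N$ about $x^*$. The next lemma serves both versions of the algorithm.

\begin{lemma}\label{lem:stage1}
Let Assumptions~\ref{as:noise}--\ref{as:sep}, \ref{as:f} and~\ref{as:poly} hold, and let $\sqrt N\le N_0<N$. There are positive constants $C_1,C_2,C_3,\Delta$, the first two depending only on $\alpha$, such that w.h.p.:
\begin{enumerate}
\item[(i)] $k_0\le C_1\log N$, the Stage 1 leaves have depths in $[C_1\log N,C_2\log N]$, and there are $O(N_0/F_N)$ of them;
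\item[(ii)] there are at least $\sqrt{N_0}$ near leaves;
\item[(iii)] $|\hat\mu-\mu^*|\le r_N:=C_3(\log N/N_0)^{1/(d+2)}$;
\item[(iv)] $v_z$ is not near, and no leaf inside $v_z$ ever has mean above $\mu^*-\Delta$.
\end{enumerate}
The events in (i) and (ii) depend only on the design.
\end{lemma}
\begin{proof}
(i) W.h.p.\ the $n_0$-th point arrives at a time in $[n_0/2,2n_0]$. A node of depth $c$ has volume between $\alpha^c$ and $(1-\alpha)^c$. Put $C_1=1/(4\log(1/\alpha))$. If $c\le C_1\log N$, the volume is at least $N^{-1/4}$. By Lemma~\ref{lem:counts}, the node then contains at least a constant times $N^{1/4}$ Stage 1 points, and it is split. If $(1-\alpha)^c\le1/N$, it contains at most $2+R\log(N+2)$ such points, which w.h.p.\ is less than $f(c)$. This gives the depth bounds. The number of leaves is then bounded by Lemma~\ref{lem:design}(i).

(ii) Let $\ell=\lceil\sqrt{\log N}\rceil$. By \eqref{eq:diam}, $u_\ell(x^*)$ has diameter at most $1/F_N$ w.h.p. Its volume is at least $\alpha^\ell=N^{-o(1)}$, so by Lemma~\ref{lem:counts} it contains $N_0^{1-o(1)}$ Stage 1 points. Each leaf holds $O(F_N)$ of them.

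(iii) W.h.p.\ every cube holds at least $n_0/(2g^d)\asymp g^2\log N$ points. By (F1) and a union bound, the average mark is then $O(1/g)$ in absolute value in every cube. Moreover $\mu\le\mu^*$ everywhere, and $\mu\ge\mu^*-C\sqrt d/g$ on the cube containing $x^*$.

(iv) By the proof of (iii), the best cube contains a point where $\mu\ge\mu^*-O(1/g)$. By Assumption~\ref{as:sep}, its center tends to $x^*$ in probability. The vertex $z$ is at distance at least $1/2$ from this center. Also $\diam v_z\to0$ in probability, by (i) and \eqref{eq:diam} applied to all $2^d$ vertices. So w.h.p.\ $v_z$ is at distance at least $1/4$ from $x^*$, where $\mu\le\mu^*-2\Delta$ for some $\Delta>0$.

In either version, a leaf of depth $c\ge C_1\log N$ holds at least $a'f(c)$ samples, where $a'=\min(a,\beta/2)$. The probability that some such node has average mark above $\Delta$ at some such size is at most
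\[
\sum_{c\ge C_1\log N}2^cf(c)e^{-a'f(c)\Delta^2/2},
\]
which tends to zero because $f(c)/c\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the events of Lemma~\ref{lem:stage1}. The constants $C_4,\dots,C_7$ below depend only on $d,\alpha,f$. Put $k=\lfloor\frac14\log_2N\rfloor$ and $F=f((C_2+1)\log N)=O(F_N)$. A \emph{chain} is a sequence $v_1,\dots,v_k$ in which $v_1$ is a Stage 1 leaf and each node is a child of the previous one. There are at most $N^{3/4}$ chains, containing at most $N^{3/4}$ distinct nodes. These nodes are open and satisfy $F_N/C_4\le b_v<F$.

\medskip\noindent\textbf{Overlaps along a chain.}
For a point $x$ of $\Pi$, let $m_x$ be the number of nodes of a given chain that hold $x$ at birth. We show that w.h.p., for every chain,
\begin{equation}\label{eq:overlap}
\sum_xm_x^2\le C_5kF_N.
\end{equation}
By Lemma~\ref{lem:design}(i), a point held at birth by both $v_i$ and $v_{i+j}$ lies in $v_{i+j}\times(0,t]$, where $t=\lceil2F/|v_i|\rceil\le N^{C_6}$. This set has measure at most $\nu_j=3F(1-\alpha)^j$. Put
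\[
s_j=\big\lceil3eF(1-\alpha)^{j/2}+C_7(\log N)/j\big\rceil.
\]
Fix integers $t\le N^{C_6}$ and $1\le j\le k$. Suppose that some box of volume at most $\nu_j/t$ contains $2d+s_j$ points by time $t$. Choose $2d$ of them, including the extreme ones in each coordinate. Their bounding box has volume at most $\nu_j/t$ and contains $s_j$ further points.

The Mecke formula \citep[Theorem 4.4]{LP17} computes the expected number of such tuples by integrating over the $2d$ chosen points, with the other points forming an independent copy of $\Pi$. This expectation is therefore at most
\[
t^{2d}\,\P(\mathrm{Poisson}(\nu_j)\ge s_j)\le t^{2d}(e\nu_j/s_j)^{s_j}\le t^{2d}(1-\alpha)^{C_7(\log N)/2}.
\]
For large $C_7$, the sum over $t$ and $j$ tends to zero. So w.h.p.\ two nodes of a chain that are $j$ levels apart share at most $2d+s_j$ birth points. Summing over pairs of nodes gives
\[
\sum_xm_x^2\le k\Big(F+2\sum_{j\le k}(2d+s_j)\Big)=O\big(k(F+\log N\log\log N)\big).
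\]
Since $c\log c=O(f(c))$, this proves \eqref{eq:overlap}.

\medskip\noindent\textbf{Step 2 ends within the budget.}
Let $\lambda\ge1$. For large $N$ we have $r_N\le\lambda/\sqrt{F_N}$, so the level used in step 2 lies between $\mu^*+\lambda/\sqrt{F_N}$ and $\mu^*+3\lambda/\sqrt{F_N}$. A node selected in step 2 is first selected at its birth size. Since $\mu\le\mu^*$, it satisfies $S_v(b_v)>\lambda\sqrt{F_N}/C_4$. If all nodes of a chain are selected, the marks $\xi_x$ therefore satisfy
\[
\sum_xm_x\xi_x=\sum_{i\le k}S_{v_i}(b_{v_i})>\lambda k\sqrt{F_N}/C_4.
\]
Given a design satisfying \eqref{eq:overlap}, this has probability at most $\exp(-\lambda^2k/(2C_4^2C_5))$. For $\lambda\ge\lambda_0$ with $\lambda_0$ large, that is at most $1/N$. So w.h.p.\ no chain is selected in full, and step 2 selects only nodes that lie on chains. Each costs at most $2F$ simulations. Step 2 thus ends after $o(N)$ simulations, with every leaf mean at most $\mu^*+3\lambda/\sqrt{F_N}$. By Lemma~\ref{lem:stage1}(iv), step 3 preserves this bound.

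\medskip\noindent\textbf{The estimate is not too small.}
Given the design, the near leaves have independent marks. For large $\lambda_0$, each satisfies $|S_v(b_v)|/b_v\le\lambda/\sqrt{F_N}$ with probability at least $1/2$. W.h.p.\ one of them does. That leaf is never selected, and its mean is at least $\mu^*-C/F_N-\lambda/\sqrt{F_N}\ge\mu^*-3\lambda/\sqrt{F_N}$.

\medskip\noindent\textbf{Admissibility.}
Step 3 selects a leaf $j$ levels below $v_z$ only when $v_z$ contains at least $2^j$ leaves, so $j\le\log_2N$. All final depths therefore lie in $[C_1\log N,(C_2+2)\log N]$. Since $f(c)/c\to\infty$, the strategy is admissible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forget}}
\begin{proof}
Give every node strictly below a Stage 1 leaf its own supply of $\cI$-samples, and include their locations in the design. Given the design, distinct such nodes have independent marks. Fix a design satisfying Lemma~\ref{lem:stage1}(i) and (ii). Here $r_N\asymp(\log^2N/N)^{1/(d+2)}$.

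Call such a node $v$, of depth $c$, \emph{lucky} if its average mark exceeds $-r_N$ both at size $b_v=\lceil\beta f(c-1)\rceil$ and at size $f(c)-1$. When $\hat\mu\ge\mu^*-r_N$, every such node that is split in step 2 is lucky. Uniformly for $C_1\log N\le c\le(C_2+5)\log N$, we have $r_N\sqrt{f(c)}\to0$. The two averages are jointly Gaussian, with correlation $\sqrt{b_v/(f(c)-1)}\to\sqrt\beta$. By the bivariate normal orthant formula,
\[
\P(v\text{ is lucky})\to\frac14+\frac{\arcsin\sqrt\beta}{2\pi}<\frac38.
\]

Fix a Stage 1 leaf and $1\le j\le\lceil4\log N\rceil$. Count the nodes $j$ levels below it for which all intermediate nodes are lucky. The expected count is at most $2^j(3/8)^{j-1}=2(3/4)^{j-1}$. There are $O(N_0/F_N)$ Stage 1 leaves, and $4\log(4/3)>1$. So w.h.p.\ no node is counted at $j=\lceil4\log N\rceil$, and the expected total count up to that level is $O(N_0/F_N)$.

When $\hat\mu\ge\mu^*-r_N$, step 2 selects only Stage 1 leaves and counted nodes, each at a cost of $O(F_N)$ simulations. Since $N_0=o(N)$, Markov's inequality shows that step 2 ends within $N/2$ simulations w.h.p. All leaf means are then at most $\hat\mu\le\mu^*+r_N$. By Lemma~\ref{lem:stage1}(iv), they remain at most $\mu^*+r_N$ during step 3.

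Given the design, the initial means of the near leaves are independent Gaussian variables. Their expectations are within $C/F_N$ of $\mu^*$, and their variances have order $1/F_N$. For large $N$, each therefore lies in $[\mu^*-2r_N,\mu^*-r_N]$ with probability at least $r_N$. Since $r_N\sqrt{N_0}\to\infty$, w.h.p.\ one of them does. That leaf has mean at most $\hat\mu$ and differs from $v_z$, so it is never selected.

Hence $|M_N-\mu^*|\le2r_N$ w.h.p. As in the proof of Theorem~\ref{thm:upper}, all final depths have order $\log N$, which gives admissibility.
\end{proof}

\end{document}
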